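# WHICH SETS ARE SETS OF APPROXIMATE KKT POINTS OF SMOOTH VECTOR OPTIMIZATION PROBLEMS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the finite dimensional sections of the sets of ε-KKT points of smooth vector optimization problems with a given ordering cone. The decision and objective spaces are separable Banach spaces, and the weak Robinson qualification is assumed everywhere. For ε > 0 the sections are exactly the closed sets, the $F_\sigma$ sets or the analytic sets, according as the unit sphere of the dual cone is weak\* compact, σ-compact but not compact, or not σ-compact. We also settle the case ε = 0. In every infinite dimensional separable Banach space and for every $d$, we construct a solid pointed cone for which the ε-KKT sets (ε > 0) of unconstrained problems on $\mathbb R^d$ are exactly the analytic sets.

*Key words and phrases.* Vector optimization, ε-KKT point, dually compact cone, analytic set.

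## 1. Introduction

Approximate Karush-Kuhn-Tucker (KKT) points are what an iterative method can be expected to deliver, and their limits have received much attention in vector optimization (cf. [2, 9, 11, 14]). Let $K\subset Y$ and $Q\subset Z$ be closed convex cones, let $f:X\to Y$, $g:X\to Z$ and $h:X\to W$ be smooth, and consider

$$(\mathcal P)\qquad K-\min f(x)\quad\text{subject to } g(x)\in -Q \text{ and } h(x)=0.$$

Durea, Dutta and Tammer [2] introduced the set $T(\varepsilon)$ of ε-KKT points of $(\mathcal P)$. The multiplier of the objective is taken from the unit sphere $\mathbb 1_{K^+}$ of the dual cone. For finite dimensional $Y$, under regularity assumptions, they showed that the tolerance ε survives passage to the limit. Li, Yao and Zheng [11] introduced the set $\hat T(\varepsilon)$ of normal ε-KKT points and treated infinite dimensional $Y$. In their theorem the tolerance of the limit is $\varepsilon/\rho_K$, where $\rho_K$ is the distance from the origin to the weak\* closure of $\mathbb 1_{K^+}$. So when $\rho_K<1$ and $\varepsilon>0$, the theorem no longer says that these sets are closed. This leads to the question: *which sets can they be?*

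For finitely many objectives, the structure of KKT sets is studied in [4, 12], and objectives with finitely many prescribed KKT points are sought in [3]. The later stability results [9, 14] also concern finitely many objectives. We know of no work on the above question.

In this paper, we answer it for finite dimensional sections, when $X,Y$ are separable Banach spaces and the weak Robinson qualification holds everywhere. For a fixed cone $K\ne Y$, with the decision space allowed to vary, there are exactly three possible answers, and the weak\* topology of $\mathbb 1_{K^+}$ decides among them (Theorem 3.4). If $Y$ is a Hilbert space, either $\rho_K=1$ and the sets are closed, or a linear problem already has a non-Borel $\hat T(\varepsilon)$ (Corollary 3.8). In Section 4 we construct cones, with $\rho_K$ as close to 1 as we wish, for which every analytic subset of $\mathbb R^d$ is a whole set $T(\varepsilon)$. We also give a convex quadratic problem in two variables whose $T(\varepsilon)$ is non-Borel for every $\varepsilon>0$.

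The idea of encoding an analytic set in the attainment of an extremum comes from Kaufman's work on norm attaining functionals and nearest points [6, 7] (see also Kurka [10]). Those results renorm a nonreflexive space. Our realization theorems keep the given norm, which may be Hilbertian.

## 2. Preliminaries

Throughout, $X,Y$ are real separable Banach spaces, $Z,W$ are normed spaces, $K\neq Y$, and $f,g,h$ are continuously Fréchet differentiable. We write $B_Y$ and $S_Y$ for the closed unit ball and the unit sphere, $|\cdot|$ for the Euclidean norm, and $\overline{\rm co}^{*}$ for the weak\* closed convex hull. Put

$$K^+:=\{y^*\in Y^*:\langle y^*,k\rangle\ge0\ \ \forall k\in K\},\qquad \Delta:=K^+\cap B_{Y^*},\qquad \mathbb 1_{K^+}:=K^+\cap S_{Y^*},$$

$$\rho_K:=\inf\{\|y^*\|:y^*\in \mathrm w^*\text{-cl}(\mathbb 1_{K^+})\}.$$

Subsets of $Y^*$ carry the weak\* topology unless we say otherwise. Thus $\Delta$ is compact and metrizable. Since the norm is lower semicontinuous, $\mathbb 1_{K^+}$ is a nonempty $G_\delta$ subset of $\Delta$, hence a Polish space. It is compact if and only if $\rho_K=1$. The condition $\rho_K>0$ means that $K$ is dually compact in the sense of [15] (see [11, Lemma 2.1]).

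For $\varepsilon\ge0$, consider the conditions

$$\|y^*\circ\nabla f(x)+z^*\circ\nabla g(x)+w^*\circ\nabla h(x)\|\le\varepsilon, \tag{2.1}$$

$$d(g(x),-Q)\le\varepsilon,\qquad \|h(x)\|\le\varepsilon,\qquad |\langle z^*,g(x)\rangle|\le\varepsilon. \tag{2.2}$$

The set $T(\varepsilon)$ consists of the feasible $x$ satisfying (2.1) for some $(y^*,z^*,w^*)\in\mathbb 1_{K^+}\times Q^+\times W^*$. The set $\hat T(\varepsilon)$ consists of the $x\in X$ satisfying (2.1) and (2.2) for some such triple.

By [11, Lemma 3.1], the weak Robinson qualification at $\bar x$ is equivalent to the existence of $r>0$ with

$$r(\|z^*\|+\|w^*\|)\le\|z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)\|\qquad\forall (z^*,w^*)\in Q^+\times W^*. \tag{2.3}$$

We call $(\mathcal P)$ *regular* if this holds at every $\bar x\in X$. An unconstrained problem ($Z=W=\{0\}$) is regular and has $T(\varepsilon)=\hat T(\varepsilon)$.

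A subset of a Polish space $M$ is *analytic* if it is a continuous image of a Polish space, or equivalently the projection of a closed subset of $M\times\mathbb N^{\mathbb N}$. Every uncountable Polish space contains an analytic set that is not Borel. We need three further known facts.

**Fact H** (Hurewicz; [8, Theorem 7.10]). *A Polish space that is not σ-compact has a closed subset homeomorphic to $\mathbb N^{\mathbb N}$.*

**Fact U** ([8, Sections 14 and 26]). *There is an analytic set $U\subset\mathbb R^d\times\mathbb R$ such that the sets $\{x:(x,a)\in U\}$, $a\in\mathbb R$, are all the analytic subsets of $\mathbb R^d$.*

**Fact JR** (Johnson and Rosenthal [5, Theorem III.1]). *Every weak\* null sequence in $S_{Y^*}$ has a subsequence $\{p_n\}$, with biorthogonal vectors $\{a_n\}\subset Y$, such that each $y^*$ in the weak\* closed span of $\{p_n\}$ is the weak\* sum of $\sum_n\langle y^*,a_n\rangle p_n$.*

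**Definition 2.1.** The cone $K$ is of *type I* if $\mathbb 1_{K^+}$ is compact, of *type II* if it is σ-compact but not compact, and of *type III* otherwise. In these three cases, $\mathcal C(K)$ denotes the class of closed, $F_\sigma$ and analytic sets, respectively.

For $F\subset M\times\Delta$ and $t\in M$, let $F_t:=\{p:(t,p)\in F\}$.

**Lemma 2.2.** *A subset $E$ of a Polish space $M$ belongs to $\mathcal C(K)$ if and only if there is a closed set $F\subset M\times\Delta$ with*

$$E=\{t\in M: F_t\cap\mathbb 1_{K^+}\ne\emptyset\}. \tag{2.4}$$

*Proof.* Projection along a compact factor preserves closedness, and $F\cap(M\times\mathbb 1_{K^+})$ is Polish. This proves sufficiency for all three types.

For necessity, let $N$ be a point, $\mathbb N$ or $\mathbb N^{\mathbb N}$ according to the type. Then $E$ is the projection of a closed set $F_0\subset M\times N$. We can identify $N$ with a relatively closed subset of $\mathbb 1_{K^+}$, by noncompactness for type II and by Fact H for type III. The closure $F$ of $F_0$ in $M\times\Delta$ satisfies $F\cap(M\times\mathbb 1_{K^+})=F_0$, which gives (2.4). □

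**Lemma 2.3.** *Let $L\subset B_{Y^*}$ be compact and let $y^*\in\overline{\rm co}^*L$ have norm one. Then for each $y\in Y$ there is $p\in L\cap S_{Y^*}$ with $\langle p,y\rangle\le\langle y^*,y\rangle$.*

*Proof.* The point $y^*$ is the barycenter of a probability measure $\mu$ on $L$ (cf. [13, Proposition 1.2]). Since $1=\|y^*\|\le\int\|p\|\,d\mu$, the measure is carried by $L\cap S_{Y^*}$. The assertion follows from $\int\langle p,y\rangle\,d\mu=\langle y^*,y\rangle$. □

## 3. Approximate KKT sets for a given ordering cone

We begin with the upper estimate. The bound on the multipliers in its proof is that of [11, Theorem 4.3].

**Proposition 3.1.** *Let $(\mathcal P)$ be regular and $\varepsilon\ge0$. Then $T(\varepsilon)$ and $\hat T(\varepsilon)$ belong to $\mathcal C(K)$. Moreover, $T(0)$ and $\hat T(0)$ are $F_\sigma$ sets, and they are closed if $\rho_K>0$.*

*Proof.* Let $F$ be the set of $(x,y^*)\in X\times\Delta$ satisfying (2.1) and (2.2) for some $(z^*,w^*)\in Q^+\times W^*$. We claim that $F$ is closed. Let $(x_n,y_n^*)\in F$ tend to $(\bar x,y^*)$, take corresponding $z_n^*,w_n^*$, and put $m_n:=\|z_n^*\|+\|w_n^*\|$. By (2.1) and (2.3),

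$$rm_n\le\varepsilon+\|\nabla f(x_n)\|+m_n\big(\|\nabla g(x_n)-\nabla g(\bar x)\|+\|\nabla h(x_n)-\nabla h(\bar x)\|\big).$$

Hence $\{m_n\}$ is bounded, and a subnet of $(z_n^*,w_n^*)$ converges weak\* to a point of $Q^+\times W^*$. The values and derivatives of the data at $x_n$ converge in norm, and the norm of $X^*$ is weak\* lower semicontinuous. So (2.1) and (2.2) pass to the limit, proving the claim. By Lemma 2.2, $\hat T(\varepsilon)\in\mathcal C(K)$.

For $\varepsilon=0$ the conditions are positively homogeneous in the multipliers. Thus $\hat T(0)$ is the projection of $F\cap(X\times N)$ whenever $\mathbb 1_{K^+}\subset N\subset\Delta\setminus\{0\}$. We may always take the σ-compact set $N=\Delta\setminus\{0\}$. If $\rho_K>0$, we may take the compact set $N=\mathrm w^*\text{-cl}(\mathbb 1_{K^+})$.

For $T(\varepsilon)$, replace (2.2) by feasibility of $x$. □

The next two propositions give the converse without using constraints. In both, $X=\mathbb R^d\times\ell_1$ with the norm $|t|+\|u\|$. We use the following standard fact. Given open sets $U_k\subset\mathbb R^d$ and numbers $c_k\ge0$ ($k\ge1$), there are $C^\infty$ functions $\varphi_k\ge0$ with

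$$\{\varphi_k>0\}=U_k,\qquad c_k\sup_t\|\nabla^j\varphi_k(t)\|\le2^{-k}\quad(0\le j\le k). \tag{3.1}$$

If $A_k$ are operators with $\|A_k\|\le c_k$, then $t\mapsto\sum_k\varphi_k(t)A_k$ is $C^\infty$ in the operator norm, and its derivative has norm at most 1.

**Proposition 3.2.** *Let $\varepsilon>0$ and let $E\subset\mathbb R^d$ belong to $\mathcal C(K)$. Then there is a $C^\infty$ map $f:X\to Y$ whose unconstrained problem satisfies*

$$E\times B_{\ell_1}\subset T(\varepsilon)\subset E\times\ell_1.$$

*Proof.* Take $F$ as in (2.4) and a dense sequence $\{y_k\}$ in $Y$. Since $F$ is closed and $\Delta$ is compact, the sets

$$U_k:=\{t\in\mathbb R^d:|\langle p,y_k\rangle|<1\ \ \forall p\in F_t\}$$

are open. Choose $\varphi_k$ by (3.1) with $c_k=2+\|y_k\|$.

Let $G$ be the space of all $\xi=(v_0,(v_k,s_k)_{k\ge1})$ with $v_k\in Y$, $s_k\in\mathbb R$ and $\|v_k\|+|s_k|\to0$. It is a separable Banach space under the norm $\max\{\|v_0\|,\sup_{k\ge1}(\|v_k\|+|s_k|)\}$. Define $A(t):G\to Y$ by

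$$A(t)\xi:=v_0+\sum_k\varphi_k(t)(v_k+s_ky_k-v_0).$$

Then $A$ is $C^\infty$ and $\|\nabla A(t)\|\le1$. Since $\sum_k\varphi_k\le1$, every $y^*\in S_{Y^*}$ satisfies

$$\begin{aligned}\|y^*\circ A(t)\|&=1-\sum_k\varphi_k(t)+\sum_k\varphi_k(t)\max\{1,|\langle y^*,y_k\rangle|\}\\&=1+\sum_k\varphi_k(t)\big(|\langle y^*,y_k\rangle|-1\big)_+.\end{aligned} \tag{3.2}$$

Let the operator $q:\ell_1\to G$ send the unit vector basis onto a dense subset of $B_G$. Then $\|\xi^*\circ q\|=\|\xi^*\|$ for all $\xi^*\in G^*$. Put $f(t,u):=\varepsilon A(t)qu$. For $y^*\in S_{Y^*}$,

$$\|y^*\circ\nabla f(t,u)\|=\varepsilon\max\big\{|\nabla_t\langle y^*,A(t)qu\rangle|,\ \|y^*\circ A(t)\|\big\}, \tag{3.3}$$

and the first entry of the maximum is at most $\|u\|$.

Let $t\in E$ and take $y^*\in F_t\cap\mathbb 1_{K^+}$. For each $k$, either $\varphi_k(t)=0$ or $|\langle y^*,y_k\rangle|<1$. So (3.2) equals 1, and (3.3) gives $(t,u)\in T(\varepsilon)$ whenever $\|u\|\le1$.

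Now let $t\notin E$, and let $y^*\in\mathbb 1_{K^+}$ be arbitrary. The compact set $L:=F_t\cup(-F_t)\cup\{0\}$ misses $S_{Y^*}$, so $y^*\notin\overline{\rm co}^*L$ by Lemma 2.3. By separation and rescaling, there is $y\in Y$ with

$$\max_{p\in L}|\langle p,y\rangle|<1<\langle y^*,y\rangle.$$

These inequalities define an open set of vectors $y$, so they hold for some $y_k$. Then $t\in U_k$ and the $k$th term of the last sum in (3.2) is positive. By (3.3), $(t,u)\notin T(\varepsilon)$ for every $u$. □

**Proposition 3.3.** *Suppose that $E\subset\mathbb R^d$ is closed, or that $E$ is an $F_\sigma$ set and $\rho_K=0$. Then there is a $C^\infty$ map $f:X\to Y$ whose unconstrained problem has $T(0)=E\times\ell_1$.*

*Proof.* Given $b_k\in Y$ and open sets $U_k$, choose $\varphi_k$ by (3.1) with $c_k=\|b_k\|$, and put $f(t,u):=\sum_k\varphi_k(t)u_kb_k$. Since $\varphi_k\ge0$, its gradient vanishes outside $U_k$. Therefore

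$$y^*\circ\nabla f(t,u)=0\iff\langle y^*,b_k\rangle=0\text{ for all }k\text{ with }t\in U_k. \tag{3.4}$$

If $E$ is closed, it suffices to take $\{b_k\}$ dense in $Y$ and $U_k=\mathbb R^d\setminus E$.

Let $\rho_K=0$ and $E=\bigcup_nE_n$ with $E_n$ closed. Then $\mathbb 1_{K^+}$ contains a weak\* null sequence. Take $p_n,a_n$ from Fact JR and let $N$ be the weak\* closed span of $\{p_n\}$. Put $b_{2n}=a_n$ and $U_{2n}=\mathbb R^d\setminus E_n$. Let $\{b_{2n-1}\}$ be dense in the annihilator of $N$ in $Y$, and put $U_{2n-1}=\mathbb R^d$.

If $t\in E_n$, then $y^*=p_n$ satisfies the right side of (3.4). If $t\notin E$, any $y^*$ satisfying it lies in $N$ and annihilates every $a_n$, so $y^*=0$. □

A *$d$-section* of a set $C\subset X$ is a set $\{t\in\mathbb R^d:x_0+Jt\in C\}$, where $x_0\in X$ and $J:\mathbb R^d\to X$ is linear and injective.

**Theorem 3.4.** *Fix a separable Banach space $Y$, a closed convex cone $K\ne Y$, $d\ge1$ and $\varepsilon\ge0$. Let $\mathcal T$ be the family of all $d$-sections of the sets $T(\varepsilon)$ of regular problems ordered by $K$, with arbitrary separable Banach decision spaces.*

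(i) *If $\varepsilon>0$, then $\mathcal T$ consists exactly of the closed, the $F_\sigma$ or the analytic subsets of $\mathbb R^d$, according as $K$ is of type I, II or III.*

(ii) *If $\varepsilon=0$, then $\mathcal T$ consists exactly of the closed sets when $\rho_K>0$, and of the $F_\sigma$ sets when $\rho_K=0$.*

*The same holds for $\hat T(\varepsilon)$. Every member of $\mathcal T$ arises from an unconstrained $C^\infty$ problem on $\mathbb R^d\times\ell_1$.*

*Proof.* The three classes are preserved by continuous preimages, so Proposition 3.1 gives one inclusion. For the other, take the section $u=0$ in Propositions 3.2 and 3.3. □

Next we show how to recognize the type. The dual norm is called *weak\* Kadec-Klee* on a set $C\subset Y^*$ if, for sequences in $C$ with limit in $C$, weak\* convergence $c_n\to c$ together with $\|c_n\|\to\|c\|$ implies norm convergence. Uniformly convex dual norms have this property on all of $Y^*$.

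**Proposition 3.5.** (i) *If $\rho_K=0$, then $K$ is of type III.*

(ii) *If $\rho_K<1$ and the dual norm is weak\* Kadec-Klee on $\Delta$, then $K$ is of type III.*

(iii) *If $\Delta$ is norm compact, then $K$ is of type I for every equivalent norm on $Y$. Otherwise, for each $\delta>0$, it is of type III for some $(1+\delta)$-equivalent norm.*

*Proof.* (i) Let $\{p_n\}\subset\mathbb 1_{K^+}$ be weak\* null. If $y^*\in\Delta$ and $\|y^*\|<1$, there are $\lambda_n\in[0,2]$ with $\|y^*+\lambda_np_n\|=1$. Hence $\mathbb 1_{K^+}$ is a dense $G_\delta$ subset of $\Delta$. Its complement is also dense, so its compact subsets are nowhere dense in $\Delta$. By Baire's theorem it is not σ-compact.

For the other parts we prove the following claim: *if $\mathbb 1_{K^+}$ is σ-compact, then every compact convex set $C\subset K^+$ on which the norm is weak\* Kadec-Klee is norm compact.*

Write $\mathbb 1_{K^+}=\bigcup_mS_m$ with $S_m$ compact. Every sequence in $[1/j,j]S_m$ has a subsequence $\lambda_np_n$ with $\lambda_n\to\lambda$ and $p_n\to p\in S_m$, and then $\|\lambda_np_n\|\to\|\lambda p\|$. Thus the sets $C\cap[1/j,j]S_m$ are norm compact. Together with $C\cap\{0\}$ they cover $C$. By Baire's theorem, one of these sets contains a relative norm neighborhood of some $c\in C$. It then contains $c+\lambda(C-c)$ for small $\lambda>0$, which proves the claim.

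(ii) If $\mathbb 1_{K^+}$ were σ-compact, the claim would make $\Delta$ norm compact, and so $\rho_K=1$.

(iii) If $\Delta$ is norm compact, so is the unit sphere of $K^+$ for any equivalent norm. Otherwise there is a sequence $p_n\to p_0$ in $\Delta$ with no norm convergent subsequence. Let $C:=\overline{\rm co}^*\{p_n:n\ge0\}$. Its points are barycenters of measures on a countable compact set, hence countable convex combinations of the $p_n$.

We use the classical Kadec-Klee renorming (cf. [1]). With $N_k:=\operatorname{span}\{p_0,\dots,p_k\}$, put

$$\|y^*\|':=\|y^*\|+\delta\sum_{k\ge1}2^{-k}d(y^*,N_k).$$

All terms are weak\* lower semicontinuous seminorms, so this is the dual of a $(1+\delta)$-equivalent norm on $Y$. Let $c_n\to c$ in $C$ with $\|c_n\|'\to\|c\|'$. Lower semicontinuity of the terms forces $d(c_n,N_k)\to d(c,N_k)$ for each $k$. Since $d(c,N_k)\to0$ as $k\to\infty$, the sequence $\{c_n\}$ is totally bounded and so converges in norm. Thus $\|\cdot\|'$ is weak\* Kadec-Klee on $C$. As $C$ is not norm compact, the claim shows that $K$ is of type III for the new norm. □

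**Example 3.6.** The positive cone of $C[0,1]$ is of type I, since $\mathbb 1_{K^+}$ is the set of probability measures. The positive cones of $c_0$, $\ell_p$ and $L_p[0,1]$ ($1\le p<\infty$) have $\rho_K=0$ and are of type III.

For $0<\rho<1$, both remaining types occur with $\rho_K=\rho$. In $\ell_2$, the cone whose dual is $\{p:p_1\ge\rho\|p\|\}$ has $\rho_K=\rho$, and it is of type III by Proposition 3.5(ii). In $\ell_1$, take

$$K=\{y:|y_n|\le\rho y_1\ \ \forall n\ge2\},\qquad K^+=\Big\{p\in\ell_\infty:\rho\sum_{n\ge2}|p_n|\le p_1\Big\}.$$

Here $\mathbb 1_{K^+}=\bigcup_{n\ge1}\{p\in\Delta:|p_n|=1\}$ is σ-compact. Its elements satisfy $p_1\ge\rho$, and it contains the sequence $\rho e_1+e_n\to\rho e_1$, where $e_n$ are the unit vectors. So $\rho_K=\rho$ and $K$ is of type II.

For affine data, condition (2.1) does not depend on $x$, so $T(\varepsilon)$ is the feasible set or is empty. The complementarity condition in (2.2) changes this completely.

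**Theorem 3.7.** *Let $K$ be of type III, $\varepsilon>0$, and $X=\mathbb R^2\times Y$ with the norm $(|\xi|^2+\|u\|^2)^{1/2}$. There is a regular problem on $X$, with linear $f$, affine $g$ taking values in a space of continuous functions, and no equality constraint, for which $\hat T(\varepsilon)$ is not Borel.*

*Proof.* Let $E\subset[0,1]$ be analytic and not Borel, and take a compact $F\subset[0,1]\times\Delta$ as in (2.4). Let $Z=C(F)$ with its positive cone $Q$. With $c(s):=(\cos s,\sin s)$, put

$$f(\xi,u):=\tfrac95\varepsilon u,\qquad g(\xi,u)(s,p):=\tfrac35\langle c(s),\xi\rangle-\langle p,u\rangle-2.$$

Testing with the vector $((1,0),0)$ gives (2.3) with $r=\frac35\cos1$. The points $x_t:=(\frac53c(t),0)$, $t\in[0,1]$, are feasible. It suffices to show that $x_t\in\hat T(\varepsilon)$ if and only if $t\in E$.

Write $z^*=\varepsilon\mu$, where $\mu$ is a positive measure on $F$. At $x_t$, conditions (2.2) and (2.1) become

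$$\int(2-\cos(s-t))\,d\mu\le1,\qquad \tfrac9{25}\Big|\int c(s)\,d\mu\Big|^2+\Big\|\tfrac95y^*-\int p\,d\mu\Big\|^2\le1. \tag{3.5}$$

If $t\in E$, they hold with $y^*\in F_t\cap\mathbb 1_{K^+}$ and $\mu$ the unit mass at $(t,y^*)$.

Conversely, assume (3.5) with $\|y^*\|=1$, and put $m:=\mu(F)$. The first inequality gives $m\le1$ and $|\int c\,d\mu|\ge2m-1$. The second gives $m\ge\frac45$, and then

$$\psi(m):=\tfrac9{25}(2m-1)^2+\big(\tfrac95-m\big)^2\le1.$$

The function $\psi$ is convex, with $\psi(1)=1$ and $\psi'(1)=-\frac4{25}$. Hence $m=1$. By the first inequality, $\mu$ is carried by $\{t\}\times F_t$. The second now yields $\|\frac95y^*-\int p\,d\mu\|\le\frac45$, so $\int\|p\|\,d\mu\ge1$. Thus $F_t$ meets $\mathbb 1_{K^+}$, that is, $t\in E$. □

**Corollary 3.8.** *Let $Y$ be a separable Hilbert space and $\varepsilon>0$. If $\rho_K=1$, then $\hat T(\varepsilon)$ is closed for every regular problem. If $\rho_K<1$, then $\hat T(\varepsilon)$ is non-Borel for some regular problem with affine data and a Hilbert decision space.*

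*Proof.* Combine Propositions 3.1 and 3.5(ii) with Theorem 3.7. □

## 4. Approximate KKT sets in finitely many variables

The following stability result is [11, Theorems 4.3 and 4.5]. It extends the theorem of [2].

**Theorem A.** *Assume that $\rho_K>0$ and that (2.3) holds at a feasible point $\bar x$. If $\varepsilon\ge0$ and $\bar x\in\limsup_{\mu\to\varepsilon^+}T(\mu)$, then $\bar x\in T(\varepsilon/\rho_K)$. The same is true of $\hat T$.*

The constructions of Section 3 use infinitely many variables. One might hope that $T(\varepsilon)$ is well behaved when $X=\mathbb R^d$, $K$ is solid and $\rho_K$ is close to 1. The next lemma will show that this fails in every infinite dimensional $Y$. It prescribes the scalarizations of an objective, and also which of them come from multipliers of norm one.

**Lemma 4.1.** *Let $\dim Y=\infty$ and $0<\rho<1$. Let $V$ be a finite dimensional space of real functions on a set $\Omega$. Let $\Gamma$ be a compact set that spans $V$ and lies in $\{\ell=1\}$ for some $\ell\in V^*$, and let $H\subset\Gamma$ be nonempty and analytic. Then there are a map $\Phi:\Omega\to Y$, which is a finite sum of functions from $V$ multiplied by vectors of $Y$, and a compact set $L\subset B_{Y^*}$ with the following properties, where $\pi p:=p\circ\Phi$ and $D:=\overline{\rm co}^*L$.*

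(i) *$\pi(L)=\Gamma$ and $\pi(L\cap S_{Y^*})=H$.*

(ii) *The closed convex cone $K:=\{y:\langle p,y\rangle\ge0\ \ \forall p\in L\}$ is pointed and has nonempty interior, $K^+=\mathbb R_+D$, $0\notin D$, and $\rho_K\ge\rho$.*

*Proof.* Put $\eta:=1-\rho$, $r_k:=1-2^{-k-1}\eta$ and $\delta_k:=2^{-k-2}\eta$ for $k\ge0$. Then $r_k+\delta_k=r_{k+1}$.

*Step 1: the map $\Phi$.* Take $\beta_0\in\Gamma$ and a basis $\beta_1,\dots,\beta_m$ of $\ker\ell$. Take a biorthogonal system $(e_i,e_i^*)_{i=0}^m$ in $Y\times Y^*$ with $\|e_0\|=\|e_0^*\|=1$. For $\lambda>0$, let

$$\Phi:=\rho^{-1}\beta_0e_0+\lambda\sum_{i=1}^m\beta_ie_i.$$

The map $\pi:Y^*\to V$ is weak\* continuous. It has the linear right inverse $R$ given by $R\beta_0=\rho e_0^*$ and $R\beta_i=e_i^*/\lambda$ for $i\ge1$. Fix $\lambda$ so large that $\|R\gamma-\rho e_0^*\|\le\eta/8$ on $\Gamma$, and norm $V$ by $\|v\|:=\|Rv\|$. Then $\operatorname{diam}\Gamma\le\delta_0$, and $\|R\gamma\|\le r_0-\eta/4$ on $\Gamma$.

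*Step 2: a tree for $H$.* Let $s$ range over the finite sequences of positive integers. We write $|s|$ for the length of $s$, and $sn$ for $s$ followed by $n$. Every sequence counts as an extension of itself.

Write $H=\psi(P)$, with $P$ a complete separable metric space and $\psi$ continuous. Starting from $P_\emptyset=P$, use the Lindelöf property to write $P_s=\bigcup_nP_{sn}$, with repetitions allowed. Here each $P_{sn}$ is nonempty and open, and both $P_{sn}$ and $\psi(P_{sn})$ have diameter at most $\delta_{|s|+1}$. Pick $\gamma_s\in\psi(P_s)$. By completeness and continuity,

$$\|\gamma_{s'}-\gamma_s\|\le\delta_{|s|}\ \text{ if } s' \text{ extends } s,\qquad H=\Big\{\lim_k\gamma_{\alpha|k}:\alpha\in\mathbb N^{\mathbb N}\Big\}. \tag{4.1}$$

*Step 3: lifting the tree.* Let $\{y_i\}$ be dense in $Y$. We construct $p_s\in Y^*$ and $v_s\in B_Y$ with

$$\pi p_s=\gamma_s,\qquad\|p_s\|=r_{|s|},\qquad\langle p_s,v_s\rangle\ge r_{|s|}-\delta_{|s|}.$$

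A suitable $v_s$ exists as soon as $p_s$ is chosen. Obtain $p_\emptyset$ by adding to $R\gamma_\emptyset$ an element of $\ker\pi$ that brings the norm to $r_0$. Given $p_s$, note that $\|p_s+R(\gamma_{sn}-\gamma_s)\|\le r_{|s|+1}$. Consider the functionals in $\ker\pi$ that annihilate

- $v_{s'}$ for every initial segment $s'$ of $s$, including $s$, and
- $y_i$ for every $i$ up to the largest entry of $sn$.

They form a subspace of finite codimension, hence a nonzero one. By the intermediate value theorem it contains some $w_{sn}$ for which

$$p_{sn}:=p_s+R(\gamma_{sn}-\gamma_s)+w_{sn}$$

has norm $r_{|s|+1}$. This completes the construction. Summing along the tree, we see that whenever $s'$ extends $sn$,

$$p_{s'}-p_s-R(\gamma_{s'}-\gamma_s)\ \text{ annihilates }\ v_s,y_1,\dots,y_n. \tag{4.2}$$

*Step 4: proof of* (i). Let $L_0$ be the weak\* closure of $\{p_s\}$, and put $L:=L_0\cup(\pi^{-1}(\Gamma)\cap r_0B_{Y^*})$. This set is compact, $\pi(L)=\Gamma$, and $L\cap S_{Y^*}\subset L_0$.

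Let $\alpha\in\mathbb N^{\mathbb N}$ and let $p$ be a cluster point of $\{p_{\alpha|k}\}_k$. Then $\pi p=\lim_k\gamma_{\alpha|k}$. By (4.1) and (4.2), $\langle p,v_{\alpha|k}\rangle\ge r_k-2\delta_k$ for all $k$, so $\|p\|=1$. Hence $H\subset\pi(L\cap S_{Y^*})$.

Conversely, let $p=\lim_jp_{s_j}$ have norm one. Suppose that $s_j$ extends $s$ for infinitely many $j$. We claim that, for some $n$, it extends $sn$ for infinitely many $j$. If not, (4.2) shows that the bounded sequence $p_{s_j}-p_s-R(\gamma_{s_j}-\gamma_s)$ tends weak\* to zero along those $j$. Then $p=p_s+R(\pi p-\gamma_s)$, and so $\|p\|\le r_{|s|}+\delta_{|s|}<1$, a contradiction.

Applying the claim repeatedly, starting from the empty sequence, we obtain $\alpha\in\mathbb N^{\mathbb N}$ such that each $\alpha|k$ is extended by $s_j$ for infinitely many $j$. By (4.1), $\|\pi p-\gamma_{\alpha|k}\|\le\delta_k$ for all $k$, so $\pi p\in H$.

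*Step 5: proof of* (ii). The set $L$ contains $R\Gamma+(\ker\pi\cap\frac\eta4B_{Y^*})$. So it spans $Y^*$, and $K$ is pointed. Since $\ell(\pi p)=\rho^{-1}\langle p,e_0\rangle$, we have $\langle p,e_0\rangle=\rho$ on $D$. Consequently $0\notin D$, $e_0+\rho B_Y\subset K$, and $\mathbb R_+D$ is weak\* closed. The bipolar theorem gives $K^+=\mathbb R_+D$. Finally, $D\subset B_{Y^*}$ implies $\langle y^*,e_0\rangle\ge\rho$ on $\mathbb 1_{K^+}$, whence $\rho_K\ge\rho$. □

For such a cone, every unconstrained problem satisfies

$$x\in T(\varepsilon)\iff\|p\circ\nabla f(x)\|\le\varepsilon\|p\|\ \text{ for some }p\in D. \tag{4.3}$$

**Theorem 4.2.** *Let $Y$ be an infinite dimensional separable Banach space, $d\ge1$ and $0<\rho<1$. There is a closed convex pointed cone $K\subset Y$, with nonempty interior and $\rho_K\ge\rho$, such that the following statements are equivalent for all $\varepsilon>0$ and $E\subset\mathbb R^d$:*

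(i) *$E$ is an analytic set.*

(ii) *$E=T(\varepsilon)=\hat T(\varepsilon)$ for an unconstrained problem whose objective $f:\mathbb R^d\to Y$ is real analytic and has values in a finite dimensional subspace.*

(iii) *$E=T(\varepsilon)$ or $E=\hat T(\varepsilon)$ for some regular problem on $\mathbb R^d$.*

*Proof.* For any cone, (ii)⇒(iii) is trivial and (iii)⇒(i) follows from Proposition 3.1. We construct $K$ so that (i)⇒(ii).

For $\omega=(x,a)\in\Omega:=\mathbb R^d\times\mathbb R$, put $\sigma(\omega):=(\tanh x_1,\dots,\tanh x_d,\tanh a)$. For $\theta\in[-1,1]^{d+1}$, put

$$u_\theta(\omega):=x_1+(\tanh x_1-\theta_1)\,|\sigma(\omega)-\theta|^2.$$

Then

$$\frac{\partial u_\theta}{\partial x_1}(\omega)=1+\frac{|\sigma(\omega)-\theta|^2+2(\tanh x_1-\theta_1)^2}{\cosh^2x_1}\ge1. \tag{4.4}$$

Equality holds only when $\theta=\sigma(\omega)$, and then $\nabla_xu_\theta(\omega)=(1,0,\dots,0)$.

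The functions $u_\theta$ form a compact set $\Gamma$ in their finite dimensional span $V$. The functional $\ell(u):=\lim_{\tau\to\infty}u(\tau,0,\dots,0)/\tau$ equals 1 on $\Gamma$. Take $U$ from Fact U, and apply Lemma 4.1 to the analytic set $H:=\{u_{\sigma(\omega)}:\omega\in U\}$. This gives $\Phi$, $L$, $D$ and $K$.

Given an analytic set $E$, choose $a$ with $E=\{x:(x,a)\in U\}$, and put $f:=\varepsilon\Phi(\cdot,a)$.

If $x\in E$, there is $p\in L\cap S_{Y^*}$ with $\pi p=u_{\sigma(x,a)}$. Then $\|p\circ\nabla f(x)\|=\varepsilon$, so $x\in T(\varepsilon)$.

Conversely, let $x\in T(\varepsilon)$, take $p$ from (4.3), and put $y:=\frac{\partial\Phi}{\partial x_1}(x,a)$. By (4.4), $\langle\cdot,y\rangle\ge1$ on $L$, and hence on $D$. Thus

$$1\le\langle p,y\rangle\le\varepsilon^{-1}\|p\circ\nabla f(x)\|\le\|p\|\le1.$$

By Lemma 2.3, there is $p'\in L\cap S_{Y^*}$ with $\langle p',y\rangle\le1$. By Lemma 4.1(i), $\pi p'=u_{\sigma(\omega')}$ for some $\omega'\in U$. The case of equality in (4.4) gives $\sigma(\omega')=\sigma(x,a)$. Since $\sigma$ is injective, $(x,a)\in U$, that is, $x\in E$. □

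**Remark 4.3.** The closedness assertions of Theorem 3.4, for $\rho_K=1$ and for $\varepsilon=0<\rho_K$, are essentially contained in Theorem A. Theorem 3.4 shows that these are the only cases in which closedness holds for all regular problems, and it identifies the sections in all other cases.

The normalization $\|y^*\|=1$ of [2, 11] is essential to these results. If $e+B_Y\subset K$, the equivalent dual norm $\max\{\|y^*\|,|\langle y^*,e\rangle|\}$ equals $\langle y^*,e\rangle$ on $K^+$, and so makes $K$ of type I. Note also that the cone in Theorem 4.2 is constructed for the purpose and depends on $d$. We do not claim its conclusion for every cone of type III.

We end with a single convex problem that satisfies all the assumptions of Theorem A and has a non-Borel ε-KKT set at every positive tolerance.

**Example 4.4.** Let $\dim Y=\infty$, and let $E$ be any dense analytic subset of the unit circle in $\mathbb R^2$. Put $u_\theta(x):=\frac12|x|^2-\langle\theta,x\rangle$. Apply Lemma 4.1 with

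$$\Gamma=\{u_\theta:|\theta|=1\},\qquad H=\{u_\theta:\theta\in E\},$$

where $V=\operatorname{span}\Gamma$ and $\ell$ is the coefficient of $\frac12|x|^2$. The objective $f:=\Phi:\mathbb R^2\to Y$ is a quadratic polynomial. For $p\in D$ we have $p\circ f=u_{\theta(p)}$, where $\theta(p):=-p\circ\nabla f(0)$ ranges over the closed unit disc. In particular, $y^*\circ f$ is strongly convex for every nonzero $y^*\in K^+$. We claim that

$$T(\varepsilon)=\hat T(\varepsilon)=\{x:|x|<1+\varepsilon\}\cup(1+\varepsilon)E\qquad\forall\varepsilon>0.$$

By (4.3), $x\in T(\varepsilon)$ if and only if $|x-\theta(p)|\le\varepsilon\|p\|$ for some $p\in D$. This holds when $|x|\le1$ and fails when $|x|>1+\varepsilon$. By Lemma 4.1(i), it also holds when $|x-\theta|\le\varepsilon$ for some $\theta\in E$. That covers $(1+\varepsilon)E$ and, by density, all $x$ with $1<|x|<1+\varepsilon$.

It remains to consider $x\in T(\varepsilon)$ with $|x|=1+\varepsilon$. Then necessarily $\|p\|=1$ and $\theta(p)=x/|x|$. Lemma 2.3, applied to $y=\nabla f(0)x$, gives $p'\in L\cap S_{Y^*}$ with $\langle\theta(p'),x\rangle\ge|x|$. Hence $x/|x|=\theta(p')\in E$, and the claim follows.

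If $E$ is not Borel, then $T(\varepsilon)$ is not Borel for any $\varepsilon>0$, although $T(0)$ is the closed unit disc.
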